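\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\sdpval}{\mathsf{sdpval}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Inj}{Inj}
\DeclareMathOperator{\Var}{Var}

\title{Tight Lower Bounds for Random Cayley Graphs\\
in Every Constant-Degree SOS Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

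\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $n^{o(1)}$, the value of every constant-degree
Sum-of-Squares relaxation of the independent set problem on a random Cayley graph
of an arbitrary abelian group of order $n$. At every edge density
$1/n\le q\le 1/2$ the value is $n^{\pm o(1)}\sqrt{n/q}$, which is the eigenvalue
bound. In particular, constant-degree SOS cannot rule out cliques of size
$n^{1/2-\eps}$ in a random circulant graph, whose clique number is $O(\log n)$.

The witness used for Erd\H{o}s--R\'enyi graphs imitates a planted random set, and
in a Cayley graph such a set is already visible at size $n^{1/3}$. Our witness
imitates a planted subgroup, even when the group has no nontrivial proper
subgroups. We prove that it is PSD by extending to all degrees the correction by
squares of Raghavendra and Schramm and of Hopkins, Kothari and Potechin. The only
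probabilistic input is a second moment computation.
\end{abstract}

\section{Introduction}

Let $\Gamma$ be an abelian group of order $n$. A \emph{color} is a set $\{\pm x\}$
with $x\neq0$. The random Cayley graph $\Cay(\Gamma,q)$ is obtained by selecting
each color independently with probability $q$, and joining $u,v\in\Gamma$ when
$\{\pm(u-v)\}$ is selected. For $q=1/2$ its largest clique and its largest
independent set have size $O(\log n\log\log n)$ with high probability
\cite{CFPY24}, and size $O(\log n)$ when $\Gamma$ is cyclic \cite{Gre05}. The
eigenvalues certify only a bound of about $\sqrt n$. We ask whether the
Sum-of-Squares (SOS) hierarchy can certify more.

For the Erd\H{o}s--R\'enyi graph this is the refutation version of the planted
clique problem. After the first lower bounds \cite{MPW15,DM15}, Raghavendra and
Schramm \cite{RS15} and, independently, Hopkins, Kothari and Potechin
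\cite{HKP15} showed that the degree-4 value is $\tilde\Omega(\sqrt n)$. The
logarithmic loss was recently removed \cite{XFQT26}. Barak et al.\ \cite{BHK16}
introduced pseudo-calibration and proved a bound of $n^{1/2-o(1)}$ at every
constant degree, and Jones et al.\ \cite{JPRTX21} treated sparse graphs. These
results concern graphs with $\binom n2$ independent edges. A Cayley graph has fewer
than $n$ independent bits, and its edges are tied together by the group law.

This difference matters for the Paley graph, for which the random circulant graph
is the standard random model. Kunisky and Yu \cite{KY23} proved a degree-4 lower
bound of $\Omega(p^{1/3})$ for the Paley graph of order $p$. They also showed that
the norm bounds behind pseudo-calibration fail there, and suggested that SOS may
break the square-root barrier. Cochrane \cite{Coc26} has since broken that barrier
by the polynomial method. For random Cayley graphs, nearly tight bounds are known
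at degree 2 \cite{MR14,BBD25}. At higher constant degree, applying \cite{BHK16} to
the subgraph induced on a Sidon set gives $n^{1/4-o(1)}$ for circulant graphs.

There are two further reasons to suspect that a group structure helps SOS.
\begin{itemize}
\item The noisy hypercube and the short code, whose small-set expansion is
certified by degree-4 SOS \cite{BBHKSZ12}, are abelian Cayley graphs.
\item There are dense abelian Cayley graphs with optimal eigenvalues on which
constant-degree SOS improves $\sqrt n$ to $O(n^{1/3})$
(Proposition~\ref{prop:polar}).
\end{itemize}

Our main result is that for random generators there is no polynomial improvement,
in any abelian group, at any density up to $1/2$ and at any constant degree. Write
$\sdpval(G,d)$ for the value of the degree-$d$ relaxation of the independence
number.

\begin{theorem}\label{thm:main}
Fix an even integer $d\ge2$ and $\eps>0$. Let $\Gamma$ be an abelian group of order
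$n$, let $1/n\le q\le1/2$, and let $G\sim\Cay(\Gamma,q)$. With probability
$1-o(1)$, uniformly in $\Gamma$ and $q$,
\[
 n^{-\eps}\sqrt{n/q}\;\le\;\sdpval(G,d)\;\le\;O\big(\sqrt{n\log n/q}\big).
\]
The lower bound remains true if the colors are only $t$-wise independent, for a
constant $t=t(d,\eps)$.
\end{theorem}

The upper bound is Hoffman's; the content is the lower bound. For $q=1/2$ the graph
and its complement have the same distribution, so the theorem also applies to
cliques, where it gives an integrality gap of $n^{1/2-o(1)}$. We note two further
consequences.
\begin{itemize}
\item For $\Gamma=\F_2^m$ the witness satisfies the axioms
$x_ux_v=x_ux_vx_{u+v}$ of a subspace (Theorem~\ref{thm:model}). So constant-degree
SOS cannot even certify that a random half of $\F_2^m\setminus\{0\}$ meets every
\emph{subspace} of dimension $(1/2-\eps)m$.
\item For a polynomial $f\in\F_p[x]$ of degree less than $t$, join $u\ne v$ when
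$f((u-v)^2)$ is a nonzero square. For random $f$ the colors are $t$-wise
independent. Hence all but a $o(1)$ fraction of these Paley-type graphs have value
at least $p^{1/2-\eps}$.
\end{itemize}
The theorem does not cover the Paley graph itself or nonabelian groups. As in
\cite{RS15,BHK16}, the size of the set is the objective and not an exact
constraint.

We start from the idea of \cite{RS15,HKP15} that a term which spoils positivity can
be paid for by adding a square to the witness. Shapes, factorization along minimum
separators, intersection terms and truncation come from \cite{BHK16} (see also
\cite{PR20,JPRTX21}); we carry them over from finite sets to finite modules. Our
choice of weights uses Lov\'asz's homomorphism counting argument \cite{Lov67} and
reflection positivity \cite{FLS07}. Changing the ambient group by a Freiman
isomorphism is a standard device in additive combinatorics \cite{GR07}, and the role
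of subspaces as true cliques in $\F_2^m$ was observed in \cite{Gre05}.

\subsection{Notation}
We write $a\lesssim b$ for $a=O(b)$. Implied constants and rates in $o(\cdot)$ may
depend on the fixed parameters, but never on $n$, $q$, the graph or a test vector.
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Put
\[
 \kappa=\frac q{1-q}\le1,\qquad \Delta=\max(1,nq).
\]
For a color $e$, let $\xi_e=-1$ if $e$ is selected and $\xi_e=\kappa$ otherwise. For
a set $E$ of colors, let $\xi_E=\prod_{e\in E}\xi_e$. Then
\begin{equation}\label{eq:xi}
 |\xi_e|\le1,\qquad \E\,\xi_e=0,\qquad \xi_e^2=\kappa+(\kappa-1)\xi_e .
\end{equation}
Since $\kappa\le2\Delta/n$ and $\Delta\le n$, a set $E$ of bounded size satisfies
\begin{equation}\label{eq:kappa}
 \kappa^{|E|}\lesssim(\Delta/n)^{j}\qquad\text{for every real }j\le|E|.
\end{equation}

\subsection{Organization}
Section~\ref{sec:overview} defines the relaxation, explains the obstacles and
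describes the witness. Section~\ref{sec:main} proves that the witness is PSD and
deduces Theorem~\ref{thm:main}. Section~\ref{sec:conc} contains the second moment
bounds. Three short proofs are deferred to Appendix~\ref{app}.

\section{Preliminaries and Proof Overview}\label{sec:overview}

\subsection{The Degree-$d$ SOS Relaxation}
The program has a variable $X_I$ for each set $I$ of at most $d$ vertices. Its
value $\sdpval(G,d)$ is the maximum of $\sum_vX_{\{v\}}$ subject to
\begin{equation}\label{eq:sdp}
 X_\emptyset=1,\qquad X_I\in[0,1],\qquad X_I=0\ \text{ if $I$ contains an edge},
 \qquad (X_{I\cup J})_{|I|,|J|\le d/2}\succeq0 .
\end{equation}
We regard $X_I$ as a pseudomoment $\pE\prod_{v\in I}x_v$ of Boolean variables
$x_v$.

\subsection{Two Obstacles}\label{sec:obstacles}
The problematic subspace of \cite{RS15} corresponds to the polynomials
$(\sum_vA_{iv}x_v)^2$, where $A$ is the signed adjacency matrix. In a Cayley graph
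it can be fatal to every witness, as a variant of Kelner's argument (see
\cite{HKP15}) shows.

\begin{proposition}\label{prop:polar}
Let $m$ be even, $n=2^m$ and $Q(z)=z_1z_2+\dots+z_{m-1}z_m$. Join distinct
$u,v\in\F_2^m$ when $Q(u+v)=0$. This graph has degree $(1/2+o(1))n$ and nontrivial
eigenvalues $O(\sqrt n)$, but $\sdpval(G,6)=O(n^{1/3})$.
\end{proposition}

The proof is in Appendix~\ref{app}; the proposition is not used later.

The second obstacle concerns pseudo-calibration, and we describe it only as
motivation. Let $q=1/2$. The signed triangle count $\sum_{x,y}\xi_x\xi_y\xi_{x+y}$
has standard deviation of order $n$. Planting a random independent set of size
$k\ll\sqrt n$ forces about $k^3$ of its terms to equal $1$. So the planting is
visible when $k\gg n^{1/3}$. A planted \emph{subgroup} of size $k$ forces only about
$k^2$ terms, because it shares the translation symmetry of the graph. This suggests
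that the witness should imitate a subgroup.

\subsection{Model Groups}
A cyclic group has too few subgroups for this. However, every abelian group has a
subset of density $n^{-\eps}$ that is additively indistinguishable from a dense
subset of a group of the following kind (Lemma~\ref{lem:freiman}).

\begin{definition}
Let $R=\prod_{i=1}^\ell\Z/N_i$ with all $N_i\ge2$, and let $0<\delta\le1$. An
\emph{$(R,\delta)$-model} is an $R$-module $\Gamma=\prod_i(\Z/N_i)^{m_i}$ whose
order $n$ satisfies $2^{m_i}\ge n^\delta$ for all $i$.
\end{definition}

Write $\spn{\cdot}$ for the $R$-span. Call a submodule of $\Gamma$ \emph{clean} if it
contains no selected color.

\begin{theorem}\label{thm:model}
Fix $R$, $\delta$, an even $d\ge2$ and $0<\eps\le1/2$. There is a constant $K$ such
that the following holds. Let $\Gamma$ be an $(R,\delta)$-model of order $n$, and
select its colors $2K$-wise independently, each with probability $0<q\le1/2$. With
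probability $1-O(n^{-2\eps\delta})$, the program \eqref{eq:sdp} has a feasible
solution of value $\Omega(n^{1-\eps}/\sqrt\Delta)$ in which $X_I$ depends only on
$\spn I$ and vanishes unless $\spn I$ is clean.
\end{theorem}

Until Section~\ref{sec:final}, $\Gamma$ is a model, all modules are finite
$R$-modules and all maps are $R$-linear. The reader may keep in mind $R=\F_2$. A
module is a direct sum $W=\bigoplus_iW_i$ of $\Z/N_i$-modules, and we define the real
number
\[
 \dim W=\sum_im_i\log_n|W_i| .
\]
Let $\Inj(W)$ be the set of injective maps $W\to\Gamma$. We need the following
elementary facts, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:modules}
Let $A,A',S$ be submodules of $W$.
\begin{enumerate}
\item[(a)] $\dim(W/S)=\dim W-\dim S$, and
$\dim(A+A')+\dim(A\cap A')=\dim A+\dim A'$.
\item[(b)] $\delta\log_2|W|\le\dim W\le\log_2|W|$. A module with $j$ generators has
dimension at most $j$.
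\item[(c)] The number of extensions of $\iota\in\Inj(S)$ to an element of $\Inj(W)$
does not depend on $\iota$, and is at most $n^{\dim W-\dim S}$.
\end{enumerate}
\end{lemma}

We also use the modular law: $A\cap(C+A')=C+(A\cap A')$ when $C\subseteq A$.

\subsection{The Corrected Witness}
Colors of a module $W$ are defined as for $\Gamma$. For a set $E$ of colors and a
submodule $B$, we write $E\cap B$ for the colors of $E$ that lie in $B$, and
$E\setminus B$ for the others. The density of the imitated subgroup is
\[
 \lambda=n^{-\eps}\Delta^{-1/2}.
\]
A \emph{weight} is a positive function $b(W,B,F)$ of a module $W$, a submodule $B$
and a set $F$ of colors of $W$ outside $B$, which depends only on the isomorphism
type of the triple. We will choose a weight $b$ and a constant $K\ge|R|^{2d}$, both
independent of $n$.

\begin{definition}[Witness]\label{def:witness}
For a submodule $B\subseteq\Gamma$, let
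\[
 y(B)=\sum_E\lambda^{\dim W}\,b(W,B,E\setminus B)\,\xi_E,
 \qquad\text{where }W=B+\spn E .
\]
The sum is over all sets $E$ of colors of $\Gamma$ with $|W|\le K$. Set
$X_I=y(\spn I)/y(0)$.
\end{definition}

\begin{proposition}\label{prop:linear}
If $B$ is not clean, then $y(B)=0$.
\end{proposition}
\begin{proof}
Adding to $E$ a color of $B$, or removing one, changes neither $W$ nor
$E\setminus B$. So $y(B)$ is a multiple of $\prod_{e\subseteq B}(1+\xi_e)$.
\end{proof}

With $b\equiv1$, this would be the pseudo-calibration of a planted submodule. The
weight is the correction. Each term of the moment matrix will be written, up to a
small error, as a product $M_\sigma DM_{\sigma'}^\top$ with $\|D\|\le1$. Such a term
is dominated by the squares $M_\sigma M_\sigma^\top$ and
$M_{\sigma'}M_{\sigma'}^\top$, if they are present with large enough coefficients.
The linear constraints then force new terms into the witness, and these need squares
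of their own. We choose $b$ so that all these demands are met at once. The process
can be cut off because terms with large $W$ are negligible.

\section{Proof of the Main Result}\label{sec:main}

A \emph{shape} is a quadruple $\alpha=(W,E,U,V)$, where $W$ is a module, $E$ is a set
of colors of $W$, and $U,V$ are submodules with $W=U+V+\spn E$. Isomorphisms of
shapes preserve each of $E,U,V$ as a set. The transpose $\alpha^\top$ exchanges $U$
and $V$. A shape is \emph{reduced} if $E\cap U=E\cap V=\emptyset$. We put
\[
 b(\alpha)=b\big(W,\;U+V,\;E\setminus(U+V)\big).
\]
The matrix $M_\alpha$ has rows indexed by $\Inj(U)$, columns indexed by $\Inj(V)$,
and entries
\[
 M_\alpha(u,v)=\lambda^{\dim W-(\dim U+\dim V)/2}
 \sum_{\substack{\phi\in\Inj(W)\\ \phi|_U=u,\ \phi|_V=v}}\xi_{\phi(E)} .
\]

\paragraph{Parameters.}
Let $K_0=|R|^d$, and fix an integer $K$ with
\begin{equation}\label{eq:K}
 \eps\delta\log_2K\ge4\log_2K_0+3 .
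\end{equation}
Let $\cS$ be the set of isomorphism classes of shapes with $|U|,|V|\le K_0$ and
$|W|\le K$. It is finite and does not depend on $n$. A shape in $\cS$ is
\emph{large} if $|W|>\sqrt K$, and \emph{small} otherwise. Put
\begin{equation}\label{eq:eta}
 C_0=\max\Big(4^{K_0},\ \max_{\alpha\in\cS}|\Aut\alpha|\Big),\qquad
 \eta=\frac1{2C_0^2|\cS|}.
\end{equation}

\subsection{Factoring a Shape}
A \emph{separation} of $\alpha=(W,E,U,V)$ is a pair of submodules $(A,A')$ such that
$A+A'=W$, $U\subseteq A$, $V\subseteq A'$, and every color of $E$ lies in $A$ or in
$A'$. Its \emph{separator} is $S=A\cap A'$. Its \emph{halves} are
\[
 \sigma=\big(A,\ (E\cap A)\setminus S,\ U,\ S\big),\qquad
 \sigma'=\big(A',\ (E\cap A')\setminus S,\ V,\ S\big).
\]
These are shapes. Indeed, $W=(U+\spn{E\cap A})+A'$, so the modular law gives
$A=U+\spn{E\cap A}+S$, and similarly for $A'$.

A shape $(W,E,U,V)$ is a \emph{left shape} if $E\cap V=\emptyset$ and all its
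separators have dimension at least $\dim V$. Applying this to the separation
$(U+\spn E,V)$ shows that a left shape satisfies
\begin{equation}\label{eq:span}
 W=U+\spn E .
\end{equation}

Let $\sigma=(W_1,E_1,U,S)$ and $\rho=(W_2,E_2,S,V)$ be shapes with
$E_1\cap S=\emptyset$. The module
$W_1\oplus_SW_2=(W_1\oplus W_2)/\{(s,-s):s\in S\}$ contains $W_1$ and $W_2$, which
meet in $S$. Define
\[
 \sigma\rho=(W_1\oplus_SW_2,\ E_1\cup E_2,\ U,\ V).
\]
If $\sigma$ is a left shape, then $\sigma\rho$ is a shape by \eqref{eq:span}.

\begin{lemma}\label{lem:factor}
If a separation of $\alpha$ has a separator of minimum dimension, then both its
halves are left shapes.
\end{lemma}
\begin{proof}
Let $(C,C')$ be a separation of $\sigma$. Then $(C,C'+A')$ is a separation of
$\alpha$. Since $S\subseteq C'\subseteq A$, we have $A\cap(C'+A')=C'$. So the
separator of $(C,C'+A')$ is $C\cap C'$, and minimality gives
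$\dim(C\cap C')\ge\dim S$. The argument for $\sigma'$ is the same.
\end{proof}

\subsection{Bounding the Intersection Terms}
The next lemma is deterministic. It accounts for all the additive coincidences that
can occur between the two factors of a product.

\begin{lemma}\label{lem:product}
Let $\sigma=(W_1,E_1,U,S)$ be a left shape and $\rho=(W_2,E_2,S,V)$ a shape, with
$\sigma\rho\in\cS$. Then
\[
 M_\sigma M_\rho=M_{\sigma\rho}+\sum_\beta c_\beta M_\beta,\qquad
 |c_\beta|\lesssim n^{-\eps\delta},
\]
where the sum has $O(1)$ terms, and each $\beta$ is a shape in $\cS$ whose two
distinguished submodules are identified with $U$ and $V$.
\end{lemma}
\begin{proof}
Let $\hat W=W_1\oplus_SW_2$. A pair of maps in $\Inj(W_1)\times\Inj(W_2)$ that agree
on $S$ is the same as a map $\phi:\hat W\to\Gamma$ that is injective on $W_1$ and on
$W_2$. Hence
\[
 (M_\sigma M_\rho)(u,v)=\lambda^{\dim\hat W-(\dim U+\dim V)/2}
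 \sum_\phi\xi_{\phi(E_1)}\xi_{\phi(E_2)},
\]
summed over such $\phi$ with $\phi|_U=u$ and $\phi|_V=v$. Sort the maps by their
kernel $Z$. The kernel $Z=0$ contributes $M_{\sigma\rho}$.

Fix $Z\ne0$ and put $W=\hat W/Z$, so that $\phi$ ranges over $\Inj(W)$. Regard $W_1$
and $W_2$ as submodules of $W$, and let $Y=W_1\cap W_2$. Then
\[
 z:=\dim Z=\dim Y-\dim S\ge\delta .
\]
The sets $E_1$ and $E_2$ may now share colors, all of which lie in $Y$. By
\eqref{eq:xi},
\[
 \xi_{\phi(E_1)}\xi_{\phi(E_2)}=\sum_{F\subseteq E_1\cap E_2}
 \kappa^{|F|}(\kappa-1)^{|E_1\cap E_2|-|F|}\ \xi_{\phi((E_1\cup E_2)\setminus F)} .
\]
Fix $F$, and define
\[
 E_\beta=(E_1\cup E_2)\setminus F,\qquad W_\beta=U+V+\spn{E_\beta},\qquad
 \beta=(W_\beta,E_\beta,U,V),\qquad i=\dim W-\dim W_\beta .
\]
The summand depends only on $\phi|_{W_\beta}$. By Lemma~\ref{lem:modules}(c), the
pair $(Z,F)$ therefore contributes $c_\beta M_\beta$ for a scalar with
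$|c_\beta|\le\lambda^{z+i}n^i\kappa^{|F|}$.

We bound $i$ in two ways. First, $W=W_\beta+\spn F$ because $\sigma\rho$ is a shape.
So $i\le|F|$, and also $W=W_\beta+Y$. Second, let $A=U+\spn{E_1\setminus Y}$. Then
$A\subseteq W_\beta$, and $(A,Y)$ is a separation of $\sigma$. Since $\sigma$ is a
left shape, $\dim(W_\beta\cap Y)\ge\dim(A\cap Y)\ge\dim S$. Thus
\[
 i=\dim Y-\dim(W_\beta\cap Y)\le z .
\]
Using \eqref{eq:kappa} and then $i\le z$, we conclude that
\[
 |c_\beta|\lesssim\lambda^{z+i}\Delta^i=n^{-\eps(z+i)}\Delta^{(i-z)/2}
 \le n^{-\eps\delta}.\qedhere
\]
\end{proof}

\subsection{Choosing the Weight}
In this subsection the halves need not be left shapes. The formula for $b(\alpha)$
makes sense for any quadruple, so $b(\sigma\sigma^\top)$ is still defined.

\begin{lemma}\label{lem:weight}
There is a weight $b$, depending only on $R$, $K_0$ and $K$, with the following
property. Let $\alpha\in\cS$ be reduced, and let $\sigma,\sigma'$ be the halves of any
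separation of $\alpha$. Then either $\alpha\cong\sigma\sigma^\top$, or
\[
 b(\alpha)\le\eta\,\sqrt{b(\sigma\sigma^\top)\,b(\sigma'\sigma'^\top)} .
\]
\end{lemma}
\begin{proof}
A \emph{target} is a triple $\tau=(W_\tau,B_\tau,F_\tau)$, where $|W_\tau|\le K$,
$B_\tau$ is a submodule of $W_\tau$, and $F_\tau=-F_\tau$ is a subset of $W_\tau$
that may contain $0$. Fix one target from each isomorphism class. Let $h(W,B,F)$ be
the number of pairs consisting of one of these targets and a map $W\to W_\tau$ that
sends $B$ into $B_\tau$ and every color of $F$ into $F_\tau$. The target
$(0,0,\{0\})$ shows that $h\ge1$. Define three statistics of $(W,B,F)$,
\[
 p_1=-\log|B|,\qquad p_2=-|F|,\qquad p_3=\log h,
\]
and evaluate them on quadruples in the same way as $b$. Put
\[
 \gamma_j=p_j(\sigma\sigma^\top)+p_j(\sigma'\sigma'^\top)-2p_j(\alpha).
\]
We claim that, unless $\alpha\cong\sigma\sigma^\top$, the vector
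$(\gamma_1,\gamma_2,\gamma_3)$ is nonzero and its first nonzero entry is positive.
There are finitely many choices of $\alpha$ and of the separation. So the claim
implies that $b=\exp(L^3p_1+L^2p_2+Lp_3)$ works for a large enough constant $L$.

Write $\alpha=(W,E,U,V)$, and let $(A,A')$ be the separation and $S$ its separator.

\emph{The first statistic.} The two copies of $U$ in $\sigma\sigma^\top$ meet in
$U\cap S$. Since $U\cap V\subseteq S$,
\[
 \gamma_1=\log\frac{|U\cap S|\,|V\cap S|}{|U\cap V|^2}\ge0 .
\]
Assume from now on that $\gamma_1=0$, so that $U\cap S=V\cap S=U\cap V$.

\emph{The second statistic.} By the modular law, $(U+V)\cap A=U+(V\cap S)=U$, and
likewise $(U+V)\cap A'=V$. Since $\alpha$ is reduced, no color of $E$ lies in $U+V$.
The same computation applies to $\sigma\sigma^\top$ and $\sigma'\sigma'^\top$. So
$p_2$ counts all the colors of each of the three quadruples, and
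$\gamma_2=2|E\cap S|\ge0$. Assume that $\gamma_2=0$ as well. Then
$\alpha\cong\sigma\sigma'^\top$.

\emph{The third statistic.} For a target $\tau$ and a map $\psi:S\to W_\tau$, let
$a_\sigma(\tau,\psi)$ be the number of extensions of $\psi$ to $A$ that send $U$ into
$B_\tau$ and the colors of $\sigma$ into $F_\tau$. Define $a_{\sigma'}$ in the same
way. A map on $A\oplus_SA'$ is a pair of maps that agree on $S$, so
\[
 h(\alpha)=\langle a_\sigma,a_{\sigma'}\rangle,\qquad
 h(\sigma\sigma^\top)=\|a_\sigma\|^2,\qquad
 h(\sigma'\sigma'^\top)=\|a_{\sigma'}\|^2 .
\]
By Cauchy--Schwarz, $\gamma_3\ge0$. If $\gamma_3=0$, the two vectors are
proportional. Both equal $1$ at the target $(0,0,\{0\})$, so $a_\sigma=a_{\sigma'}$.

Under a map counted by $a_\sigma(\tau,\psi)$, the images of $A$, of $U$ and of the
union of the colors of $\sigma$ form a target $\tau'$ contained componentwise in
$\tau$. Let $a^*_\sigma(\tau,\psi)$ count the maps with $\tau'=\tau$. Then
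\[
 a_\sigma(\tau,\psi)=\sum_{\tau'\subseteq\tau,\ \psi(S)\subseteq W_{\tau'}}
 a^*_\sigma(\tau',\psi),
\]
and induction on $|W_\tau|+|B_\tau|+|F_\tau|$ gives $a^*_\sigma=a^*_{\sigma'}$. Now
let $\tau$ consist of $A$, $U$ and the union of the colors of $\sigma$, and let
$\psi$ be the inclusion. The identity map shows that $a_\sigma^*(\tau,\psi)\ge1$.
Hence there is a surjection $A'\to A$ that fixes $S$ pointwise, maps $V$ onto $U$,
and maps the colors of $\sigma'$ onto those of $\sigma$. By symmetry there is also a
surjection $A\to A'$, so our map is an isomorphism. Thus
$\alpha\cong\sigma\sigma^\top$, which proves the claim.
\end{proof}

We use this weight in Definition~\ref{def:witness}. From now on, implied constants
may depend on it.

\subsection{Proving that the Witness is PSD}

\begin{theorem}\label{thm:psd}
Suppose that $n$ is large enough and that $\|M_\alpha\|\le1/n$ for every large
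$\alpha\in\cS$. Then the matrix $(y(U+V))_{U,V}$, indexed by the submodules of
$\Gamma$ of size at most $K_0$, is PSD.
\end{theorem}
\begin{proof}
Let $g$ be a real vector indexed by these submodules, and let
$\mathcal Q=\sum_{U,V}g(U)g(V)y(U+V)$. By Proposition~\ref{prop:linear} we may assume
that $g$ is supported on clean submodules. For a module $U$ with $|U|\le K_0$, define
a vector on $\Inj(U)$ by $g_U(u)=\lambda^{\dim U/2}g(u(U))$. For
$\alpha=(W,E,U,V)\in\cS$, put
\[
 [\alpha]=g_U^\top M_\alpha g_V
 =\lambda^{\dim W}\sum_{\phi\in\Inj(W)}\xi_{\phi(E)}\,g(\phi(U))\,g(\phi(V)).
\]
This depends only on the isomorphism class of $\alpha$. On the support of $g$, each
color lying in $U$ or $V$ contributes a factor $\kappa\le1$. In particular,
$T=\max_{\alpha\in\cS}|[\alpha]|$ is attained at a reduced shape.

Expand $\mathcal Q$ using Definition~\ref{def:witness}, and first sum over the colors
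that lie in $U$ or $V$. If there are $j$ of them, this gives a factor
$(1+\kappa)^j\in[1,4^{K_0}]$. Each remaining term is the image of a unique reduced
$\alpha\in\cS$ under exactly $|\Aut\alpha|$ injective maps. Therefore
\begin{equation}\label{eq:expand}
 \mathcal Q=\sum_{\alpha\in\cS\text{ reduced}}w_\alpha\,b(\alpha)\,[\alpha],
 \qquad C_0^{-1}\le w_\alpha\le C_0 .
\end{equation}

Let $\cL$ be the set of reduced left shapes $\sigma$ with $\sigma\sigma^\top\in\cS$.
Call the shapes $\sigma\sigma^\top$ with $\sigma\in\cL$ \emph{squares}; they are
reduced. For $\sigma=(A,E,U,S)\in\cL$, let $f_\sigma=M_\sigma^\top g_U$, and put
\[
 P=\max_{\sigma\in\cL}\ b(\sigma\sigma^\top)\,\|f_\sigma\|^2 .
\]
The shape $(U,\emptyset,U,U)$ belongs to $\cL$ and its matrix is the identity. So
$\|g_U\|^2\lesssim P$ for every $U$. We estimate $[\alpha]$ for the three kinds of
reduced shapes.

\emph{Squares.} By Lemma~\ref{lem:product}, every $\sigma\in\cL$ satisfies
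\begin{equation}\label{eq:square}
 [\sigma\sigma^\top]=\|f_\sigma\|^2+o(T).
\end{equation}

\emph{Large shapes that are not squares.} By hypothesis,
\begin{equation}\label{eq:large}
 |[\alpha]|\le\|g_U\|\,\|g_V\|/n=o(P).
\end{equation}

\emph{Small shapes that are not squares.} Take a separation $(A,A')$ whose separator
$S$ has minimum dimension. Its halves $\sigma,\sigma'$ are reduced, and they are left
shapes by Lemma~\ref{lem:factor}. They belong to $\cL$ because $|A|^2,|A'|^2\le K$.
We have $\alpha\cong\sigma\rho$ with $\rho=(A',E\cap A',S,V)$. Moreover,
$M_\rho=DM_{\sigma'}^\top$, where $D$ is diagonal with entries
$\xi_{\iota(E\cap S)}\in[-1,1]$ for $\iota\in\Inj(S)$. Lemma~\ref{lem:product} gives
$[\alpha]=f_\sigma^\top Df_{\sigma'}+o(T)$. By Lemma~\ref{lem:weight},
\begin{equation}\label{eq:small}
 b(\alpha)\,|[\alpha]|\le b(\alpha)\|f_\sigma\|\,\|f_{\sigma'}\|+o(T)
 \le\eta P+o(T).
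\end{equation}

The three estimates give $T\le O(P)+o(T)$. Hence $T=O(P)$, and every error term is
$o(P)$. By \eqref{eq:square}, each square contributes at least $-o(P)$ to
\eqref{eq:expand}, and the square that attains $P$ contributes at least
$P/C_0-o(P)$. By \eqref{eq:large} and \eqref{eq:small}, each other shape contributes
at least $-C_0\eta P-o(P)$. With \eqref{eq:eta} we obtain
\[
 \mathcal Q\ge\Big(\frac1{C_0}-C_0|\cS|\eta-o(1)\Big)P
 =\Big(\frac1{2C_0}-o(1)\Big)P\ge0 .\qedhere
\]
\end{proof}

\subsection{Proof of Main Theorem}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Lemmas~\ref{lem:large} and~\ref{lem:value} below show that, with probability
$1-O(n^{-2\eps\delta})$, the hypothesis of Theorem~\ref{thm:psd} holds, $y(0)>0$, and
$\sum_vX_{\{v\}}\gtrsim\lambda n$. We check feasibility on this event.

If $|I|\le d$, then $|\spn I|\le K_0$. Since $\spn{I\cup J}=\spn I+\spn J$,
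Theorem~\ref{thm:psd} shows that $(X_{I\cup J})_{|I|,|J|\le d}$ is PSD. Its
$2\times2$ minor on $\emptyset$ and $I$ gives $X_I^2\le X_I$, so $X_I\in[0,1]$. If
$I$ contains an edge $uv$, then $u-v\in\spn I$, so $X_I=0$ by
Proposition~\ref{prop:linear}.
\end{proof}

It remains to pass from models to arbitrary abelian groups.

\begin{lemma}\label{lem:freiman}
For every integer $L\ge3$ there are $\delta>0$ and a finite list of rings with the
following property. For every abelian group $\Gamma$ of order $n\ge2$ there are an
$(R,\delta)$-model $\Gamma_0$ with $R$ in the list and $|\Gamma_0|\le n$, a set
$A\subseteq\Gamma_0$ with $|A|\ge n^{1-3/L}$, and an injection $\pi:A\to\Gamma$, such
that
\begin{equation}\label{eq:freiman}
 a_1+a_2=a_3+a_4\iff\pi(a_1)+\pi(a_2)=\pi(a_3)+\pi(a_4)
 \qquad(a_1,\dots,a_4\in A).
\end{equation}
\end{lemma}
\begin{proof}
Let $N=2^L$, $H=N^L$ and $\delta=1/(LH\log_2H)$. Write $\Gamma$ as a product of
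cyclic groups. Keep each factor of order at most $H$, with the identity map on it.

Replace each factor $\Z/M$ with $M>H$ by $(\Z/N)^m$, where
$m=\lfloor\log_NM\rfloor$. Then $M^{1-1/L}\le N^m\le M$. In this new factor take the
box $\{0,\dots,N/2-1\}^m$, which has density $2^{-m}\ge M^{-1/L}$. Map it to $\Z/M$
by $a\mapsto\sum_{j=0}^{m-1}a_jN^j$. Adding two elements of the box produces no carry
and an integer less than $M$. So each side of \eqref{eq:freiman} is equivalent to the
same equation in $\Z^m$.

Taking products gives a group $\prod_{j=2}^H(\Z/j)^{m_j}$ of order between
$n^{1-1/L}$ and $n$. It has a product subset of density at least $n^{-1/L}$ that
satisfies \eqref{eq:freiman}. Now restrict to $0$ every block $(\Z/j)^{m_j}$ with
$2^{m_j}<n^\delta$. This divides the order of the group by at most
$n^{\delta H\log_2H}=n^{1/L}$, and does not decrease the density of the subset. What
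remains is a model over the product of the rings $\Z/j$ of the remaining blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is proved in Appendix~\ref{app}. For the lower bound, fix an integer
$L>\max(3,4/\eps)$ and apply Lemma~\ref{lem:freiman}. We use
Theorem~\ref{thm:model} with $1/L$ in place of $\eps$. Let $t$ be the largest value
of $2K$ over the rings in the list.

By \eqref{eq:freiman}, two pairs of elements of $A$ have the same color in $\Gamma_0$
exactly when their images have the same color in $\Gamma$. Select a color of
$\Gamma_0$ that occurs in $A$ if the corresponding color of $\Gamma$ is selected.
Select the other colors of $\Gamma_0$ with probability $q$, using fresh independent
coins. The selection is $t$-wise independent. It defines a Cayley graph $G_0$ on
$\Gamma_0$, and $\pi$ is an isomorphism from $G_0[A]$ to $G[\pi(A)]$.

With probability $1-o(1)$, Theorem~\ref{thm:model} gives a feasible solution for
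$G_0$. Average it over all translations of $\Gamma_0$. The result is feasible, and
every vertex satisfies
\[
 X_{\{v\}}\gtrsim|\Gamma_0|^{-1/L}\max(1,|\Gamma_0|q)^{-1/2}
 \ge n^{-1/L}(nq)^{-1/2}.
\]
Transport the variables $X_I$ with $I\subseteq A$ along $\pi$, and set all other
variables of $G$ to zero. This is feasible for $G$, and its value is
\[
 \Omega\big(|A|\,n^{-1/L}(nq)^{-1/2}\big)=\Omega\big(n^{-4/L}\sqrt{n/q}\big).
\]
For large $n$, this exceeds $n^{-\eps}\sqrt{n/q}$.
\end{proof}

\section{Second Moment Bounds}\label{sec:conc}
We return to the setting of Theorem~\ref{thm:model}. By \eqref{eq:xi} and $2K$-wise
independence, sets $E,E'$ of at most $K$ colors satisfy
\begin{equation}\label{eq:orth}
 \E[\xi_E\xi_{E'}]=\begin{cases}\kappa^{|E|}&\text{if }E=E',\\
 0&\text{otherwise.}\end{cases}
\end{equation}
This is the only property of the distribution that we use.

\begin{lemma}\label{lem:large}
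With probability $1-O(1/n)$, every large $\alpha\in\cS$ has $\|M_\alpha\|\le1/n$.
\end{lemma}
\begin{proof}
Let $\alpha=(W,E,U,V)$ be large, and put $s=\dim U+\dim V\le2\log_2K_0$. By
\eqref{eq:orth}, a pair $\phi,\phi'\in\Inj(W)$ contributes to $\E\|M_\alpha\|_F^2$
only if the two maps agree on $U+V$ and $\phi(E)=\phi'(E)$. They then have the same
image, so there are $O(1)$ choices of $\phi'$ for each $\phi$. Also
$|E|\ge\dim W-s$. By \eqref{eq:kappa},
\[
 \E\|M_\alpha\|_F^2\lesssim\lambda^{2\dim W-s}\,n^{\dim W}\kappa^{|E|}
 \lesssim(\lambda^2\Delta)^{\dim W}\Big(\frac n{\lambda\Delta}\Big)^s
 \le n^{-2\eps\dim W+2s}.
\]
Since $\dim W\ge\frac\delta2\log_2K$, the exponent is at most $-3$ by \eqref{eq:K}.
Markov's inequality and a union bound over $\cS$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:value}
With probability $1-O(n^{-2\eps\delta})$, the number $y(0)$ lies between two positive
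constants and $\sum_{v\in\Gamma}y(\spn v)\gtrsim\lambda n$.
\end{lemma}
\begin{proof}
Let
\[
 \Sigma=\sum_{E\ne\emptyset,\ |\spn E|\le K}\lambda^{2\dim\spn E}\kappa^{|E|}.
\]
The pairs $(\spn E,E)$ have $O(1)$ isomorphism types. A type of dimension $j$ occurs
at most $n^j$ times, and $\delta\le j\le|E|$. By \eqref{eq:kappa} it contributes
$O((\lambda^2\Delta)^j)$. So $\Sigma\lesssim n^{-2\eps\delta}$.

By \eqref{eq:orth}, $\E\,y(0)=b(0,0,\emptyset)$ is a positive constant and
$\Var y(0)\lesssim\Sigma$.

Now let $\Phi=\sum_vy(\spn v)$. Since $\dim\spn v\le1$, we have
$\E\,\Phi\gtrsim\lambda n$. Fix $E\ne\emptyset$. The pairs $(\spn E+\spn v,v)$ fall
into $O(1)$ classes under isomorphisms that fix $\spn E$ pointwise. Consider a class
in which $v$ increases the dimension by $j$, where $0\le j\le1$. By
Lemma~\ref{lem:modules}(c), it contains at most $n^j$ elements $v$. Since
$\lambda n\ge1$, we have $(\lambda n)^j\le\lambda n$. So the coefficient of $\xi_E$
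in $\Phi$ is $O(\lambda^{\dim\spn E}\cdot\lambda n)$, and
$\Var\Phi\lesssim(\lambda n)^2\Sigma$. Both claims follow from Chebyshev's
inequality.
\end{proof}

\begin{thebibliography}{BBHKSZ12}\small

\bibitem[BBD+25]{BBD25} A.~S. Bandeira, J.~B{\l}asiok, D.~Dmitriev, U.~Faure,
A.~Kireeva and D.~Kunisky. The Lov\'asz number of random circulant graphs.
arXiv:2502.16227.

\bibitem[BBH+12]{BBHKSZ12} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer
and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications.
STOC 2012.

\bibitem[BHK+16]{BHK16} B.~Barak, S.~B. Hopkins, J.~Kelner, P.~K. Kothari, A.~Moitra
and A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique
problem. arXiv:1604.03084.

\bibitem[CFPY24]{CFPY24} D.~Conlon, J.~Fox, H.~T. Pham and L.~Yepremyan. On the
clique number of random Cayley graphs and related topics. Preprint, 2024.

\bibitem[Coc26]{Coc26} A.~Cochrane. Breaking the square-root barrier for Paley
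cliques and bilinear character sums. arXiv:2612.36673.

\bibitem[DM15]{DM15} Y.~Deshpande and A.~Montanari. Improved sum-of-squares lower
bounds for hidden clique and hidden submatrix problems. COLT 2015.

\bibitem[FLS07]{FLS07} M.~Freedman, L.~Lov\'asz and A.~Schrijver. Reflection
positivity, rank connectivity, and homomorphism of graphs. \emph{J. Amer. Math. Soc.}
20 (2007).

\bibitem[GR07]{GR07} B.~Green and I.~Z. Ruzsa. Freiman's theorem in an arbitrary
abelian group. \emph{J. London Math. Soc.} 75 (2007).

\bibitem[Gre05]{Gre05} B.~Green. Counting sets with small sumset, and the clique
number of random Cayley graphs. \emph{Combinatorica} 25 (2005).

\bibitem[HKP15]{HKP15} S.~B. Hopkins, P.~K. Kothari and A.~Potechin. SoS and planted
clique: tight analysis of MPW moments at all degrees and an optimal lower bound at
degree four. Preprint, 2015.

\bibitem[JPR+21]{JPRTX21} C.~Jones, A.~Potechin, G.~Rajendran, M.~Tulsiani and J.~Xu.
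Sum-of-squares lower bounds for sparse independent set. arXiv:2111.09250.

\bibitem[KY23]{KY23} D.~Kunisky and X.~Yu. A degree 4 sum-of-squares lower bound for
the clique number of the Paley graph. arXiv:2211.02713.

\bibitem[Lov67]{Lov67} L.~Lov\'asz. Operations with structures. \emph{Acta Math. Acad.
Sci. Hungar.} 18 (1967).

\bibitem[MPW15]{MPW15} R.~Meka, A.~Potechin and A.~Wigderson. Sum-of-squares lower
bounds for planted clique. arXiv:1503.06447.

\bibitem[MR14]{MR14} M.~Matolcsi and I.~Z. Ruzsa. Difference sets and positive
exponential sums I. General properties. \emph{J. Fourier Anal. Appl.} 20 (2014).

\bibitem[PR20]{PR20} A.~Potechin and G.~Rajendran. Machinery for proving
sum-of-squares lower bounds on certification problems. Preprint, 2020.

\bibitem[RS15]{RS15} P.~Raghavendra and T.~Schramm. Tight lower bounds for planted
clique in the degree-4 SOS program. arXiv:1507.05136.

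\bibitem[XFQT26]{XFQT26} H.~Xu, S.~Fu, Y.~Qiao and D.~Tao. Sharp norms from finite
structure: graph matrices and structured chaoses. arXiv:2609.14266.

\end{thebibliography}

\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:modules}]
Part (a) follows from the corresponding identities for the orders of the components.
Part (b) holds because $\delta\le m_i/\log_2n\le1$ and $\dim R=1$.

For (c), the maps $W_i\to\Z/N_i$ are the characters of $W_i$, and characters extend
from subgroups. So every map $S\to\Gamma$ has exactly $n^{\dim W-\dim S}$ extensions
to $W$. Let $\iota\in\Inj(S)$, and let $Z$ be a submodule of $W$. The number of
extensions of $\iota$ that vanish on $Z$ is $n^{\dim W-\dim(S+Z)}$ if $Z\cap S=0$, and
is $0$ otherwise. It does not depend on $\iota$. By M\"obius inversion over $Z$,
neither does the number of extensions with kernel $0$.
\end{proof}

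\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $nq<\log n$, the trivial bound $n$ suffices. Assume that $nq\ge\log n$. By
Chebyshev's inequality, the degree $D$ of $G$ is at least $nq/2$ with probability
$1-o(1)$. The eigenvalue at a nontrivial character has mean $-q$. It is a sum of
independent real terms bounded by $2$, with total variance $O(nq)$. By Bernstein's
inequality and a union bound, with probability $1-o(1)$ all these eigenvalues have
absolute value at most $\mu=O(\sqrt{nq\log n})$. The adjacency matrix then satisfies
$A_G\succeq(D/n)J-\mu\,\mathrm{Id}$, where $J$ is the all-ones matrix.

Take a feasible solution of value $k$, and let $Y=(X_{\{u,v\}})_{u,v}$. Then
$Y\succeq0$, its trace is $k$, and $\langle J,Y\rangle\ge k^2$. So
$0=\langle A_G,Y\rangle\ge Dk^2/n-\mu k$, which gives $k\le n\mu/D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:polar}]
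The claims on the degree and the eigenvalues hold because all the Fourier sums of
$(-1)^Q$ equal $\pm\sqrt n$. Let
\[
 A_{iv}=(-1)^{Q(i+v)},\qquad r_i=\sum_vA_{iv}x_v,\qquad k=\sum_vx_v .
\]
Modulo the constraints, $x_ir_i=x_i(2-k)$, and $(1-x_i)r_i^4$ is the square of a
cubic polynomial. Hence $\sum_i\pE\,r_i^4\ge\pE\,k(k-2)^4$.

On the other hand, $\sum_iA_{ia}A_{ib}A_{ic}A_{ie}$ vanishes unless $a+b+c+e=0$. In
that case it equals $n(-1)^{Q(a+b)+Q(a+c)+Q(b+c)}$. Four points with sum zero are
either equal in pairs or distinct. If they are distinct and form an independent set,
the value is $-n$. Since all pseudomoments are nonnegative,
$\sum_i\pE\,r_i^4\le3n\,\pE\,k^2$.

For a large constant $C$, the polynomial
\[
 k\big((k-2)^4-3nk-n^{4/3}\big)+Cn^{5/3}
\]
is nonnegative for $k\ge0$. So it equals $s_0(k)+k\,s_1(k)$, where $s_0$ and $s_1$
are sums of squares of degree at most $4$. As $k=\sum_vx_v^2$ modulo the constraints,
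its pseudoexpectation is nonnegative. With the two inequalities above, this gives
$\pE\,k\le Cn^{1/3}$.
\end{proof}

\end{document}
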